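# A short proof of the Papp–Alizadeh density theorem for polyhedral cones of splines

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider splines of degree $n\ge 1$ and continuity $\mathcal C^{n-1}$ on $[0,1]$ whose rescaled pieces have nonnegative coefficients in a fixed basis of nonnegative polynomials. Papp and Alizadeh proved that if the constant $1$ is interior to the cone generated by the basis, then along asymptotically nested knot point sequences with mesh size tending to zero, these splines are dense in the nonnegative continuous functions. We give a shorter proof, in which one spline is written down and checked with one inequality. Beyond calculus, only the Weierstrass approximation theorem is used. The proof needs no coefficient estimates and no results from spline approximation theory, and it shows that the nestedness assumption can be dropped.

**Keywords:** splines, nonnegative polynomials, polyhedral cones, sieves, Bernstein polynomials

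## 1 Introduction

We consider a standard way of keeping a spline estimator nonnegative: choose a basis $U$ of polynomials that are nonnegative on $[0,1]$, and require every rescaled piece of the spline to have nonnegative coefficients in $U$. The constraints are linear, but they may exclude too much. With the monomial basis, for example, only non-decreasing splines satisfy them.

The main theorem of Papp and Alizadeh (2012, Theorem 1) gives a condition that rules out this failure. If $1$ is interior to the cone generated by $U$, and the knot point sequences are asymptotically nested with mesh size tending to zero, then the admissible splines approximate every nonnegative continuous function uniformly. The purpose of this note is to prove that theorem more simply.

Section 2 fixes the notation. Section 3 states the theorem, without the nestedness assumption, and applies it to Bernstein polynomials. Section 4 contains closing remarks. The complete proof is in Appendix A.

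### 1.1 Past work and our contribution

The closest work is the original proof (Papp and Alizadeh, 2012, Appendix C), which is the only proof for general $U$ that we have found. It has four stages.

1. The rescaled pieces of a positive polynomial of degree $n$ are expanded in monomials and converted to the basis $U$. Estimates of the coefficients show that adding a small constant makes them nonnegative.
2. The argument is repeated for a positive spline, along subdivisions of its knot point sequence.
3. A Jackson-type theorem for splines (Schumaker, 1981, Theorem 6.27) and a second added constant give a nonnegative spline near the target function.
4. Asymptotic nestedness is used to join the two approximations.

We keep the observation behind the first stage, which is theirs: a piece that is close to a positive constant lies in the cone.

The density of *unconstrained* splines is classical; de Boor (1968) proves it with a rate. Constructing a spline by replacing a derivative and integrating back is also a standard device, used for instance by Kopotun et al. (2008, proof of Lemma 3.6). We claim neither as new. For the Bernstein basis, density also follows from B-spline approximation, because nonnegative combinations of B-splines have nonnegative Bernstein coefficients (Papp, 2011, Theorem 3.6). That argument does not cover general $U$. For a recent computational comparison of the Bernstein constraints with exact nonnegativity, see Arai and Kitahara (2026).

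Our contribution is to reduce the four stages to a single construction. The savings are the following.

**No coefficient estimates.** We read the interior point condition in the uniform norm, which is unchanged when a piece is rescaled. Membership in the cone is then checked from function values, and no polynomial is expanded in any basis.

**No spline approximation theory.** The approximating spline is the $n$-fold integral of a step function. Its error is bounded by the mean value theorem.

**No subdivision.** The original proof fixes a spline and then refines its knots, which is where it uses nestedness. We build the spline directly on the given knots, and it already belongs to the cone.

## 2 Splines and their scaled representation

Fix $n\ge1$. Let $\Pi_n$ be the space of real polynomials of degree at most $n$, let $\|\cdot\|_\infty$ be the supremum norm on $[0,1]$, and let $\mathcal P$ be the set of nonnegative functions on $[0,1]$.

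A *knot point sequence* is a list $\mathbf a=(a_0,\dots,a_m)$ with $0=a_0<\dots<a_m=1$. Its *mesh size* is $\|\mathbf a\|=\max_k(a_{k+1}-a_k)$. The space $\mathcal S(n,\mathbf a)$ consists of the functions of class $\mathcal C^{n-1}$ on $[0,1]$ that agree with an element of $\Pi_n$ on each $[a_k,a_{k+1}]$. The *scaled pieces* of $s\in\mathcal S(n,\mathbf a)$ are the polynomials $p_k\in\Pi_n$ given by

$$
p_k(t)=s\big(a_k+(a_{k+1}-a_k)t\big),\qquad t\in[0,1],\quad k=0,\dots,m-1 .
$$

Thus $p_k$ takes the same values on $[0,1]$ as $s$ takes on $[a_k,a_{k+1}]$.

For a basis $U$ of $\Pi_n$, let $\operatorname{cone}(U)$ be the set of its nonnegative linear combinations, with interior taken in $\Pi_n$. Following Papp and Alizadeh, put

$$
\mathcal P(U,\mathbf a)=\{s\in\mathcal S(n,\mathbf a): p_k\in\operatorname{cone}(U)\text{ for every }k\}.
$$

The one approximation result we use is the *Weierstrass theorem*: for every $F\in C([0,1])$ and $\eta>0$ there is a polynomial $g$ with $\|F-g\|_\infty\le\eta$.

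## 3 Polyhedral cones of splines

The following statement contains Theorem 1 of Papp and Alizadeh (2012), which assumes in addition that $\{\mathbf a_i\}$ is asymptotically nested.

**Theorem 1.** *Let $n\ge1$, and let $U$ be a basis of $\Pi_n$ whose elements are nonnegative on $[0,1]$ and which satisfies $1\in\operatorname{int}\operatorname{cone}(U)$. If $\{\mathbf a_i\}$ are any knot point sequences with $\|\mathbf a_i\|\to0$, then $\bigcup_i\mathcal P(U,\mathbf a_i)$ is a dense subcone of $\mathcal P\cap C([0,1])$ in the uniform norm. More precisely, for every $f\in\mathcal P\cap C([0,1])$, the distance from $f$ to $\mathcal P(U,\mathbf a)$ tends to zero as $\|\mathbf a\|\to0$.*

The proof is given in Appendix A.

Here a subcone is a subset closed under multiplication by nonnegative scalars. Each $\mathcal P(U,\mathbf a_i)$ is convex, but the union need not be, even for asymptotically nested knots. For example, take $U=\{1-x,x\}$ and alternate the uniform subdivisions into $2^j$ and $3^j$ parts. The union contains $|x-\frac12|$ and $|x-\frac13|$, but not their sum.

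Taking coordinates in $U$ identifies $\operatorname{cone}(U)$ with the nonnegative orthant, so the interior point condition says that all coordinates of $1$ are positive. In the Bernstein basis they all equal one. We therefore recover Corollary 1 of Papp and Alizadeh, for arbitrary knots.

**Corollary 1.** *Let $n\ge1$ and $U=\{\binom nj x^j(1-x)^{n-j}: j=0,\dots,n\}$. If $\|\mathbf a_i\|\to0$, then $\bigcup_i\mathcal P(U,\mathbf a_i)$ is uniformly dense in $\mathcal P\cap C([0,1])$.*

Both statements carry over to any compact interval by an affine change of variable.

## 4 Discussion

The proof uses only that $\operatorname{cone}(U)$ is a cone of nonnegative polynomials with $1$ in its interior. It therefore applies unchanged to any such cone in $\Pi_n$, polyhedral or not. One example is the cone of all polynomials in $\Pi_n$ that are nonnegative on $[0,1]$, which underlies the semidefinite models of Papp and Alizadeh. Since the constructed spline has continuity $\mathcal C^{n-1}$, density also holds when fewer continuous derivatives are required.

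Like the original theorem, Theorem 1 gives a sufficient condition for density and asserts no rate of convergence.

## References

Arai, H. and Kitahara, D. (2026). One-dimensional nonnegative spline smoothing via convex semi-infinite programming with a cutting-plane method. arXiv:2605.03711.

de Boor, C. (1968). On uniform approximation by splines. *Journal of Approximation Theory*, 1:219–235.

Kopotun, K., Leviatan, D., and Prymak, A. V. (2008). Constrained spline smoothing. *SIAM Journal on Numerical Analysis*, 46:1985–1997. arXiv:1403.7983.

Papp, D. (2011). *Optimization models for shape-constrained function estimation problems involving nonnegative polynomials and their restrictions*. PhD thesis, Rutgers University. Cited as quoted in Theorem 2 of Papp and Alizadeh (2012).

Papp, D. and Alizadeh, F. (2012). Shape constrained estimation using nonnegative splines. Manuscript of May 31, 2012, to which our numbering refers. Published in *Journal of Computational and Graphical Statistics*, 23:211–231, 2014.

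Schumaker, L. L. (1981). *Spline Functions: Basic Theory*. Wiley.

## A Proof of Theorem 1

Each $\mathcal P(U,\mathbf a)$ is a cone of continuous functions, and these are nonnegative because the elements of $U$ are. It remains to prove the approximation statement.

Since $1\in\operatorname{int}\operatorname{cone}(U)$, there is a $\rho\in(0,1]$ such that $\operatorname{cone}(U)$ contains every $p\in\Pi_n$ with $\|p-1\|_\infty\le\rho$. Applying this to $p/c$, for a constant $c>0$, gives

$$
p\in\Pi_n,\quad \|p-c\|_\infty\le\rho c\quad\Longrightarrow\quad p\in\operatorname{cone}(U). \tag{1}
$$

Let $f\ge0$ be continuous and let $\varepsilon>0$. By the Weierstrass theorem, applied to $f+\frac32\varepsilon$, there is a polynomial $g$ with $f+\varepsilon\le g\le f+2\varepsilon$ on $[0,1]$. Let $M>0$ bound both $|g'|$ and $|g^{(n+1)}|$ on $[0,1]$. Take any knot point sequence $\mathbf a$ whose mesh size $h$ satisfies $2Mh\le\rho\varepsilon$.

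Let $s_n$ be the step function equal to $g^{(n)}(a_k)$ on $[a_k,a_{k+1})$, with the last interval closed, and integrate it $n$ times:

$$
s_j(x)=g^{(j)}(0)+\int_0^x s_{j+1}(t)\,dt,\qquad j=n-1,\dots,0 .
$$

Then $s_{n-1}$ is continuous and piecewise linear, so $s:=s_0$ belongs to $\mathcal S(n,\mathbf a)$. We have $s_j(x)-g^{(j)}(x)=\int_0^x(s_{j+1}-g^{(j+1)})$, and integration from $0$ to $x\le 1$ does not increase the supremum norm. Hence

$$
\|s-g\|_\infty\le\|s_n-g^{(n)}\|_\infty\le Mh, \tag{2}
$$

where the last step is the mean value theorem. For $x\in[a_k,a_{k+1}]$ it follows that

$$
|s(x)-g(a_k)|\le|s(x)-g(x)|+|g(x)-g(a_k)|\le 2Mh\le\rho\varepsilon\le\rho\,g(a_k).
$$

Thus the scaled piece $p_k$ satisfies the hypothesis of (1) with $c=g(a_k)>0$. This holds for every $k$, so $s\in\mathcal P(U,\mathbf a)$. Finally, (2) gives $\|s-f\|_\infty\le Mh+2\varepsilon\le3\varepsilon$. $\square$
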